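# Consistent Repair of Indefinite Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel learnt in a hyper-RKHS is usually indefinite, so its Gram matrix must be repaired before it can serve as a Gaussian process covariance. We call a repair consistent if covariances already issued are never revised when a new input arrives. Suppose that the Gram matrix of $n$ inputs is entrywise within $\epsilon$ of a positive semidefinite matrix with diagonal at most one. We prove that, for every fixed $\epsilon>0$, no consistent repair keeps its worst-case error below any constant smaller than one as $n$ grows. In the limit, one may as well output the zero kernel. We also construct a consistent repair whose error vanishes when $\epsilon=1/\log\cdots\log n$, for any fixed number of logarithms. The usual diagonal shift needs $\epsilon=o(1/n)$. Together, our bounds show that the tolerable indefiniteness is governed by the iterated logarithm $\log^*n$. As a consequence, the positive semidefinite completion theorem for chordal graphs is not uniformly stable.

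## 1 Introduction

A Gaussian Process (GP) needs a positive semidefinite (PSD) covariance, and flexible methods of kernel learning do not always supply one. The hyperkernel framework of Ong et al. (2005) secures positivity by restricting the expansion coefficients to be non-negative. Kernel Functional Optimisation (KFO) (Arun Kumar et al., 2021) removes this restriction. It searches over indefinite kernels and then clips the spectrum of the training Gram matrix. For GP regression, however, KFO returns to non-negative coefficients. Its authors suggest, without proof, that no consistent transformation of the kernel matrix can guarantee positive predictive variances (their Appendix A.5.3).

Each of the standard repairs has a defect. **(i)** Clipping can be extended linearly to test points (Chen et al., 2009), but the extension does not transform the covariances among those points. **(ii)** Training and test points can be projected jointly (Sutherland et al., 2012), but every further input then changes the earlier covariances. **(iii)** A fixed diagonal shift is consistent, but it must grow linearly with the number of inputs. The same difficulty arises when kernel entries are estimated with noise (Jäger et al., 2026, Xu et al., 2026).

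Related geometric work studies online embeddings of metrics (Indyk et al., 2010) and extensions of near-isometries from a known Euclidean space (Mahabadi et al., 2018). Our difficulty is that the nearby Euclidean geometry is unknown, and our estimate of it may change with every input. To our knowledge, the best accuracy of a consistent repair has not been determined, even qualitatively.

In this paper, we show that accurate consistent repair is impossible over an unlimited horizon, but possible for a number of inputs that exceeds every fixed tower of exponentials in $1/\epsilon$. Our contributions are as follows: **(i)** we construct a consistent repair from convex programmes (Section 3), **(ii)** we prove that every consistent repair fails once $\log^*n$ exceeds $\log\log(1/\epsilon)$ by a constant (Section 4.2), **(iii)** we prove that our repair succeeds while $\log^*n$ is below a constant multiple of $\log\log\log\log(1/\epsilon)$ (Section 4.3).

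Both proofs reduce kernel repair to the stable selection of an interior point of a list, a problem from differential privacy. Our selection bounds adapt the recursions of Beimel et al. (2013), Bun et al. (2015) and Cohen et al. (2023). We also use the interlacing relation of Kalton (2007) and the mod-2 homology cover employed by Arzhantseva et al. (2012). The two reductions are the new part of this work.

## 2 Background

**Notations** We write $\mathbb N_n=\{1,\dots,n\}$, with $\mathbb N_0=\emptyset$. The $t$-th coordinate vector is $\mathbf 1_t$, and vectors are padded with zeros when needed. The largest absolute entry of $\mathbf M$ is $\|\mathbf M\|_{\max}$. Logarithms have base two, and $\log^{(j)}$ is the $j$-fold logarithm. Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(r+1)=2^{\mathrm{tow}(r)}$. Then $\log^*n$ is the least $r$ with $\mathrm{tow}(r)\ge n$. Constants in $O(\cdot)$ are absolute.

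### 2.1 Consistent Repair

Inputs arrive in order. At time $t$, we see the leading $t\times t$ block of their Gram matrix $\mathbf K$.

**Definition 1:** *A symmetric $n\times n$ matrix $\mathbf K$ is **$\epsilon$-admissible** if $\|\mathbf K-\mathbf B\|_{\max}\le\epsilon$ for some PSD matrix $\mathbf B$ with diagonal at most one.*

The matrix $\mathbf B$ is unknown. Some such assumption is necessary, since a matrix far from the PSD cone has no accurate repair of any kind.

**Definition 2:** *A **consistent repair** maps each $\epsilon$-admissible $\mathbf K$ to a PSD matrix $\widehat{\mathbf K}$ so that, for every $t$, the leading $t\times t$ block of $\widehat{\mathbf K}$ depends only on that of $\mathbf K$. The optimal error is*

$$\mathrm{err}(n,\epsilon)=\inf_{\text{consistent repairs}}\ \sup_{\mathbf K}\ \|\widehat{\mathbf K}-\mathbf K\|_{\max}.$$

This is our formalisation of the requirement raised in KFO. It says that all predictions are conditionals of a single Gaussian distribution, built as the inputs arrive. The repair may know $n$ and $\epsilon$. Randomisation cannot lower the expected error, because the mean of a randomised consistent repair is a consistent repair. Padding with zero rows and columns shows that $\mathrm{err}(n,\epsilon)$ is non-decreasing in $n$.

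### 2.2 Standard Repairs

Without consistency, a semidefinite programme achieves error $\epsilon$. The zero matrix and the shift $\mathbf K+n\epsilon\mathbf I$ are consistent, so

$$\mathrm{err}(n,\epsilon)\le\min\{1+\epsilon,\ n\epsilon\}.$$

Clipping loses accuracy even on the training inputs. Let $d$ be a power of two, let $\mathbf H$ be a $d\times d$ orthogonal matrix with entries $\pm d^{-1/2}$, and suppose $a=\epsilon\sqrt d>1$. The matrix

$$\begin{pmatrix}\mathbf I&a\mathbf H\\ a\mathbf H^\intercal&\mathbf I\end{pmatrix}$$

is within $\epsilon$ of the identity and has eigenvalues $1\pm a$. Clipping changes its diagonal to $(1+a)/2$. Thus clipping has constant error by $n=O(\epsilon^{-2})$.

### 2.3 Interlacing and Selectors

Two non-decreasing tuples $\mathbf q,\mathbf q'$ of the same length **interlace** if $q_i\le q'_{i+1}$ and $q'_i\le q_{i+1}$ whenever these entries exist.

**Definition 3:** *A **selector** on $k$-tuples from $\mathbb N_N$ assigns to each non-decreasing $k$-tuple $\mathbf q$ a measure $\nu_{\mathbf q}$ of mass at most one, supported on the integers in $[q_1,q_k]$.*

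The affinity of two measures is $\mathrm{aff}(\nu,\nu')=\sum_h\sqrt{\nu(h)\nu'(h)}$. For probability measures it lies between $1-\mathrm{TV}(\nu,\nu')$ and $1$, where TV is the total variation distance. Let $\mathcal A(N,k)$ be the supremum, over selectors, of the smallest affinity between interlacing tuples.

## 3 Framework

At each time $\tau$, we fit a PSD matrix to the block seen so far and call it the *frame* at time $\tau$. We split each new input into pieces according to when earlier inputs first explain them. Each piece is then represented in frames late enough to contain it. A selector ensures that correlated pieces of different inputs use nearly the same frames.

Given an accuracy parameter $k_0\ge2$, an integer, set

$$k=4^{\log^*n}k_0,\qquad m=k^{4k},\qquad Q=m^{17},\qquad d_j=k^{4(k-j)}\quad(0\le j\le k).\tag{1}$$

### 3.1 Decomposition of an Input

**Frames** Let $\mathbf B_t$ be the matrix of least Frobenius norm among the PSD $t\times t$ matrices that have diagonal at most one and are entrywise within $\epsilon$ of the observed block. Admissibility ensures that it exists.

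**Explained variance** For $0\le\tau\le n$ and $R\ge1$, define

$$\mathcal E_t(\tau,R)=\max\left\{2\,\mathbf 1_t^\intercal\mathbf B_t\mathbf a-\mathbf a^\intercal\mathbf B_t\mathbf a\ :\ \|\mathbf a\|_1\le R,\ \operatorname{supp}\mathbf a\subseteq\mathbb N_{\min(\tau,t)}\right\}.\tag{2}$$

This lies in $[0,1]$, is non-decreasing in both arguments and vanishes at $\tau=0$. Let $\mathbf a_t(\tau,R)$ be a maximiser, chosen by a fixed rule. For $\tau\ge t$ we choose $\mathbf 1_t$.

For integers $0\le y<m$, let $T_t(y,R)$ be the first $\tau\le t$ with $\mathcal E_t(\tau,R)\ge y/m$. If there is no such $\tau$, or if $y\ge m$, set $T_t(y,R)=t$. This time is non-decreasing in $y$ and non-increasing in $R$. Moreover,

$$\begin{aligned}\tau<T_t(y,R)&\ \Longrightarrow\ \mathcal E_t(\tau,R)\le y/m,\\ T_t(y,R)<t&\ \Longrightarrow\ \mathcal E_t(T_t(y,R),R)\ge y/m.\end{aligned}\tag{3}$$

**Ladders of radii** Draw $\beta$ uniformly from $\{0,\dots,Q-1\}$. Then draw $\alpha$ uniformly from the multiples of $(k+1)^{\beta+1}$ in $[0,(k+1)^Q)$. The resulting *ladder* is

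$$R_j=2^{\alpha+j(k+1)^\beta},\qquad 0\le j\le k+1.$$

All radii are at most $R_*=2^{(k+1)^Q}$.

**Pieces** Given a ladder, the pieces of input $t$ are

$$\mathbf c_{t,y}=\mathbf a_t\big(T_t(y,R_k),R_{k+1}\big)-\mathbf a_t\big(T_t(y-1,R_k),R_{k+1}\big),\qquad y\in\mathbb N_m.\tag{4}$$

They sum to $\mathbf 1_t$.

### 3.2 Assignment of Pieces to Frames

To piece $y$ we attach the non-decreasing $(k+1)$-tuple

$$\mathbf q_{t,y}=\big(T_t(y+d_k,R_k),\ \dots,\ T_t(y+d_0,R_0)\big).\tag{5}$$

Let $\nu_{t,y}$ be its image under the selector of Proposition 1(i) below. If $\nu_{t,y}(\tau)>0$, then $T_t(y,R_k)\le\tau\le t$. Hence frame $\tau$ is available at time $t$, and $\mathbf c_{t,y}$ is supported on $\mathbb N_\tau$. We define

$$\mathbf w_{t,\tau}=\sum_{y=1}^m\sqrt{\nu_{t,y}(\tau)}\,\mathbf c_{t,y},\qquad \widehat K_{st}=\mathbb E_{\text{ladder}}\sum_{\tau\le\min(s,t)}\mathbf w_{s,\tau}^\intercal\mathbf B_\tau\mathbf w_{t,\tau}.\tag{6}$$

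Since $\mathbf w_{t,\tau}=\mathbf 0$ for $\tau>t$, this is an average of sums of Gram matrices, and so it is PSD. Entry $(s,t)$ uses only the data available at time $\max(s,t)$. The repair is therefore consistent.

---

**Algorithm 1** Consistent Kernel Repair

**Input**: horizon $n$, tolerance $\epsilon$, accuracy parameter $k_0$

1. Set the parameters by Eq. (1).
2. **for** $t=1,\dots,n$ **do**
3. &emsp;Observe $K_{1t},\dots,K_{tt}$ and compute $\mathbf B_t$.
4. &emsp;Solve Eq. (2) for all $\tau\le t$ and all powers of two $R\le R_*$.
5. &emsp;For every ladder, form the pieces and tuples by Eqs. (4) and (5).
6. &emsp;Output $\widehat K_{1t},\dots,\widehat K_{tt}$ by Eq. (6).
7. **end for**

---

## 4 Theoretical Analysis

### 4.1 Stable Selection

**Proposition 1:** *(i) For $k=4^{\log^*n}k_0$, there is a selector on $(k+1)$-tuples from $\mathbb N_n$ whose values are probability measures and which satisfies $\mathrm{TV}(\nu_{\mathbf q},\nu_{\mathbf q'})\le8/k_0$ for interlacing tuples.*

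*(ii) For an integer $b\ge2$, let $N_0=2$ and $N_{r+1}=(4^rb)^{N_r}$. Then $\mathcal A(N_r,2^r)\le2/\sqrt b$ and $\log^*N_r\le r+\log^*(4b^4)$.*

The proof is given in Appendix A.1.

### 4.2 Impossibility of Unlimited Repair

**Theorem 1:** *For every $\gamma\in(0,1)$ there is $C_\gamma$ such that, for all $0<\epsilon\le1/2$,*

$$\log^*n\ \ge\ \log^{(2)}(1/\epsilon)+C_\gamma\quad\Longrightarrow\quad\mathrm{err}(n,\epsilon)\ge1-\gamma.$$

The proof is given in Appendix A.2. The hard matrices come from a Squared Exponential kernel. Some entries of size at most $\epsilon$ are set to zero, and each input is given an unknown sign. The bound holds even if everything except these signs is known in advance.

Grone et al. (1984) proved that a partial symmetric matrix with specified diagonal and a chordal pattern has a PSD completion whenever all its fully specified principal blocks are PSD. This theorem has no approximate version that is uniform in the matrix size.

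**Corollary 1:** *For all $\gamma\in(0,1)$ and $\epsilon\in(0,1/2]$, there is a partial symmetric matrix with unit diagonal and a chordal pattern that has the following two properties. Every fully specified principal block is entrywise within $\epsilon$ of a PSD matrix. Every PSD matrix differs from it by at least $1-\gamma$ in some specified entry.*

The proof is given in Appendix A.3.

### 4.3 Accuracy of the Proposed Repair

**Theorem 2:** *There is an absolute constant $C$ such that, for every $\delta\in(0,1)$, Algorithm 1 with a suitable $k_0=O(1/\delta)$ has error at most $\delta$ on all $\epsilon$-admissible matrices, provided that*

$$\log^{(4)}(1/\epsilon)\ \ge\ 4\log^*n+2\log(1/\delta)+C.$$

The proof is given in Appendix A.4. No assumption is made on the input dimension, the smoothness of the kernel or the order of the inputs.

### 4.4 Overall Horizon

Fix $\delta\in(0,1)$, and let $n_\delta(\epsilon)$ be the largest $n$ with $\mathrm{err}(n,\epsilon)\le\delta$. For small $\epsilon$, the two theorems give

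$$\tfrac14\log^{(4)}(1/\epsilon)-C'_\delta\ \le\ \log^*n_\delta(\epsilon)\ \le\ \log^{(2)}(1/\epsilon)+C'_\delta.$$

Thus the horizon is finite, but it is a tower of exponentials whose height tends to infinity as $\epsilon\to0$. In particular, for every fixed $j$,

$$\lim_{n\to\infty}\mathrm{err}\Big(n,\frac1{\log^{(j)}n}\Big)=0,\qquad\lim_{n\to\infty}\mathrm{err}\Big(n,\frac1{\log^*n}\Big)=1.$$

### 4.5 Computational Analysis

Under the condition of Theorem 2, the numbers of radii, of ladders and of pieces per ladder are each at most $\log(1/\epsilon)$; see Eq. (8). Step $t$ therefore solves one semidefinite programme and $O(t\log(1/\epsilon))$ convex quadratic programmes. The selector is given by an explicit recursion of depth $\log^*n$. The constants make the guarantee asymptotic, and we do not claim an advantage at practical sample sizes.

## 5 Conclusion

The obstacle that KFO met in GP regression applies to every consistent post-processing of Gram matrices. However small the indefiniteness, some finite sequence of inputs forces an error close to one. The polynomial horizons of shifting and clipping are nevertheless far from optimal, since the true horizon is a tower of unbounded height. We have not determined that height exactly: our bounds place it between orders $\log^{(4)}(1/\epsilon)$ and $\log^{(2)}(1/\epsilon)$.

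## References

Arun Kumar A V, A. Shilton, S. Rana, S. Gupta and S. Venkatesh. Kernel functional optimisation. *NeurIPS*, 2021.

G. Arzhantseva, E. Guentner and J. Špakula. Coarse non-amenability and coarse embeddings. *Geometric and Functional Analysis*, 22, 2012.

A. Beimel, K. Nissim and U. Stemmer. Private learning and sanitization: pure vs. approximate differential privacy. *APPROX-RANDOM*, 2013.

M. Bun, K. Nissim, U. Stemmer and S. Vadhan. Differentially private release and learning of threshold functions. *FOCS*, 2015.

Y. Chen, E. K. Garcia, M. R. Gupta, A. Rahimi and L. Cazzanti. Similarity-based classification: concepts and algorithms. *JMLR*, 10, 2009.

E. Cohen, X. Lyu, J. Nelson, T. Sarlós and U. Stemmer. Optimal differentially private learning of thresholds and quasi-concave optimization. *STOC*, 2023.

R. Grone, C. R. Johnson, E. M. Sá and H. Wolkowicz. Positive definite completions of partial Hermitian matrices. *Linear Algebra and its Applications*, 58, 1984.

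P. Indyk, A. Magen, A. Sidiropoulos and A. Zouzias. Online embeddings. *APPROX-RANDOM*, 2010.

J. Jäger, P. Braccia, P. Bermejo, M. G. Algaba, D. García-Martín and M. Cerezo. Provable and scalable quantum Gaussian processes for quantum learning. arXiv:2605.00099, 2026.

N. J. Kalton. Coarse and uniform embeddings into reflexive spaces. *Quarterly Journal of Mathematics*, 58, 2007.

S. Mahabadi, K. Makarychev, Y. Makarychev and I. Razenshteyn. Nonlinear dimension reduction via outer bi-Lipschitz extensions. *STOC*, 2018.

C. S. Ong, A. J. Smola and R. C. Williamson. Learning the kernel with hyperkernels. *JMLR*, 6, 2005.

D. J. Sutherland, L. Xiong, B. Póczos and J. Schneider. Kernels on sample sets via nonparametric divergence estimates. arXiv:1202.0302, 2012.

J. Xu, C. Li, G. Lin, Y. Qiu, D. Zeng, J. Paisley and Q. Zhao. Spectral diagnostics and covariance consistency in quantum-kernel Gaussian processes. arXiv:2605.30952, 2026.

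# A Appendix

## A.1 Proof of Proposition 1

**Part (i).** Let $S(N,k)$ be the best total variation bound for probability-valued selectors on $(k+1)$-tuples from $N$ consecutive integers.

For $N=4$, output a uniformly chosen entry. If two tuples interlace, their numbers of entries below any threshold differ by at most one. Each point mass then differs by at most $2/(k+1)$, so $S(4,k)\le4/k$.

We next show that

$$S(2^b,4k)\le S(b+1,k)+3/k.\tag{7}$$

Index a tuple from $\{0,\dots,2^b-1\}$ as $q_{-2k},\dots,q_{2k}$. Put $J_i=[q_{-i},q_i]$, and let $\ell_i\in\{0,\dots,b\}$ be the least $\ell$ such that $J_i$ lies in one dyadic block of size $2^\ell$. Apply the smaller selector to $(\ell_1,\dots,\ell_{k+1})$ and call its output $\ell$. Let $D$ be the dyadic block of size $2^\ell$ containing $q_0$.

The *candidates* are the endpoints of $D$ and, if $\ell\ge1$, the first point of its upper half. The interval $J_{k+1}$ contains a candidate. This is clear if $\ell=0$. Otherwise $J_{k+1}$ meets $D$ and, since $\ell\le\ell_{k+1}$, is contained in neither half of $D$. Output a candidate $x$ with probability proportional to

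$$w(x)=\#\{i:\ k+1\le i\le2k,\ x\in J_i\}.$$

The weights sum to at least $k$, and the output lies in $J_{2k}$.

Suppose that $\mathbf q,\mathbf q'$ interlace. Then $J_i\subseteq J'_{i+1}$ and $J'_i\subseteq J_{i+1}$, so their level tuples interlace. Couple the selected levels to agree with probability at least $1-S(b+1,k)$. When they agree, the blocks agree, because $q'_0\in J_1\subseteq D$. The weights of each candidate differ by at most one, so the conditional output laws are within $3/k$ in total variation. This proves Eq. (7).

Let $M_0=4$ and $M_{r+1}=2^{M_r-1}$. By induction, $M_r\ge\mathrm{tow}(r)+2$, and

$$S(M_r,4^rk_0)\le\frac4{k_0}+\sum_{i\ge0}\frac3{4^ik_0}=\frac8{k_0}.$$

Take $r=\log^*n$.

**Part (ii).** We use the following observation here and in Appendix A.2.

**Lemma 1:** *Suppose each non-decreasing $k$-tuple $\boldsymbol\ell$ from $\mathbb N_N$ is assigned a measure on the integers with mass at most one, no mass above $\ell_k$ and mass at most $1/b$ below $\ell_1$. Then some interlacing pair has affinity at most $\mathcal A(N,k)+b^{-1/2}$.*

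Proof: Deleting the mass below $\ell_1$ gives a selector. For any pair, this changes the affinity sum only at points below $\max(\ell_1,\ell'_1)$. One of the two measures has mass at most $1/b$ there. By Cauchy–Schwarz, the change is at most $b^{-1/2}$. ∎

All 1-tuples interlace, so $\mathcal A(2,1)=0$. We claim that $\mathcal A(b^N,2k)\le\mathcal A(N,k)+b^{-1/2}$ for every integer $b\ge2$.

Take a selector $\nu$ on $2k$-tuples from $\{0,\dots,b^N-1\}$, and draw $z$ uniformly from this set. Let $D_h$ be the $b$-adic block of size $b^h$ containing $z$, with $D_{-1}=\emptyset$. For a non-decreasing $k$-tuple $\boldsymbol\ell$ from $\mathbb N_N$, set

$$\mathbf q=(\min D_{\ell_k},\dots,\min D_{\ell_1},\max D_{\ell_1},\dots,\max D_{\ell_k}),\qquad\bar\nu_{\boldsymbol\ell}(h)=\mathbb E_z\,\nu_{\mathbf q}(D_h\setminus D_{h-1}).$$

There is no mass above $\ell_k$. The tuple $\mathbf q$ is determined by $D_{\ell_1}$, and $D_{\ell_1-1}$ is a uniformly chosen one of its $b$ sub-blocks. Hence the mass below $\ell_1$ is at most $1/b$.

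If $\boldsymbol\ell,\boldsymbol\ell'$ interlace, so do the corresponding $\mathbf q,\mathbf q'$ for every $z$. Cauchy–Schwarz gives

$$\mathrm{aff}(\bar\nu_{\boldsymbol\ell},\bar\nu_{\boldsymbol\ell'})\ge\mathbb E_z\,\mathrm{aff}(\nu_{\mathbf q},\nu_{\mathbf q'}).$$

Lemma 1 now proves the claim. Applying it with $4^ib$ at step $i$ yields $\mathcal A(N_r,2^r)\le\sum_{i\ge0}(4^ib)^{-1/2}=2/\sqrt b$.

Finally, for $r\ge1$ we have $N_r\ge2r+\log b$. Thus $N_{r+1}\le2^{N_r^2}$, and so $4N_{r+1}^2\le2^{4N_r^2}$. Since $4N_1^2=4b^4$, the bound on $\log^*N_r$ follows. ∎

## A.2 Proof of Theorem 1

Set

$$\rho=1-\gamma/2,\qquad b=\lceil144/\gamma^2\rceil,\qquad r=\left\lceil\log\left(\tfrac2\gamma\log\tfrac1\epsilon\right)\right\rceil.$$

In this proof, $k=2^r$ and $N=N_r$. Then $k\ge2$, $\rho^k\le\epsilon$ and $\mathcal A(N,k)\le2/\sqrt b$.

**A graph of chains** Take the complete $b$-ary tree of height $N$, with leaves at height zero. Write $p\preceq p'$ if $p$ is $p'$ or a descendant of $p'$. The vertices of a graph $G$ are the chains $v=(p_1\preceq\dots\preceq p_k)$ of non-leaf nodes. We call $p_k$ the *top* of $v$. Two distinct chains are adjacent if $p_i\preceq p'_{i+1}$ and $p'_i\preceq p_{i+1}$ for all $i<k$.

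The graph is connected, because we can repeatedly delete the first node of a chain and append the root. If $v,v'$ are at distance $d<k$, then $p_1\preceq p'_{1+d}\preceq p'_k$. Both tops are then ancestors of $p_1$. Hence chains with incomparable tops are at distance at least $k$.

**The inputs** Fix a vertex $v_0$. Let $Z_v\subseteq\{0,1\}^{E(G)}$ consist of the edge sets whose odd-degree vertices form the set $\{v\}\triangle\{v_0\}$. The sets $Z_v$ are non-empty and disjoint, and they have two further properties.

- If $v,v'$ are adjacent, flipping the coordinate of the edge $vv'$ is a bijection from $Z_v$ to $Z_{v'}$.
- If $\mathbf z\in Z_v$ and $\mathbf z'\in Z_{v'}$, their symmetric difference contains a path from $v$ to $v'$. So $\|\mathbf z-\mathbf z'\|^2$ is at least the distance from $v$ to $v'$.

The inputs are all points of $\bigcup_vZ_v$. Each inherits the top of its chain, and they arrive in non-decreasing order of the height of that top. Define

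$$K(\mathbf z,\mathbf z')=\begin{cases}\rho^{\|\mathbf z-\mathbf z'\|^2}&\text{if }\|\mathbf z-\mathbf z'\|^2<k,\\0&\text{otherwise.}\end{cases}$$

This is within $\rho^k\le\epsilon$ of a Squared Exponential kernel, and it vanishes between inputs with incomparable tops. For every diagonal sign matrix $\boldsymbol\Sigma$, the matrix $\boldsymbol\Sigma\mathbf K\boldsymbol\Sigma$ is $\epsilon$-admissible.

The graph has at most $b^{(N+1)k}$ vertices, where $b,k\le N$. The number of inputs is $n_0\le2^{|E(G)|}$. By Proposition 1(ii),

$$\log^*n_0\le\log^*N+O(1)<\log^{(2)}(1/\epsilon)+C_\gamma$$

for a suitable $C_\gamma$. By monotonicity in $n$, it suffices to prove the bound for $n=n_0$.

**Consistency forces orthogonality** Let $\mathcal R$ be a consistent repair with error at most $\delta\le1$ on the matrices $\boldsymbol\Sigma\mathbf K\boldsymbol\Sigma$. Average over independent uniform signs:

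$$\overline{\mathbf K}=\mathbb E\big[\boldsymbol\Sigma\,\mathcal R(\boldsymbol\Sigma\mathbf K\boldsymbol\Sigma)\,\boldsymbol\Sigma\big].$$

This matrix is PSD and within $\delta$ of $\mathbf K$. We claim that it vanishes between inputs with incomparable tops.

Let $\mathbf z,\mathbf z'$ be such inputs. Suppose that $\mathbf z$ arrives later, at time $t$, and has top $p$. Let $Y$ be the set of inputs whose top is $\preceq p$. An input outside $Y$ that arrives by time $t$ has a top no higher than $p$. That top is therefore incomparable with the top of every input in $Y$. Consequently, flipping the signs on $Y$ leaves the leading $t\times t$ block of $\boldsymbol\Sigma\mathbf K\boldsymbol\Sigma$ unchanged. By consistency, the repaired entry at $(\mathbf z,\mathbf z')$ is also unchanged. The product of the signs of $\mathbf z$ and $\mathbf z'$ is reversed, so the average is zero.

**Extracting a selector** Write $\overline K(\mathbf z,\mathbf z')=\langle F(\mathbf z),F(\mathbf z')\rangle$, where $\|F(\mathbf z)\|^2\le2$. Let $P_p$ be the orthogonal projection onto the span of the vectors $F(\mathbf z)$ with top $\preceq p$. These projections increase towards the root and vanish at the leaves. By the claim, incomparable nodes have orthogonal ranges.

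Let $\pi_0\prec\dots\prec\pi_N$ be the path from a uniformly random leaf to the root. For a non-decreasing $k$-tuple $\boldsymbol\ell$ from $\mathbb N_N$, put $v=(\pi_{\ell_1},\dots,\pi_{\ell_k})$ and draw $\mathbf z$ uniformly from $Z_v$. Define

$$\nu_{\boldsymbol\ell}(h)=\tfrac12\,\mathbb E\,\big\|(P_{\pi_h}-P_{\pi_{h-1}})F(\mathbf z)\big\|^2,\qquad h\in\mathbb N_N.$$

This measure has mass at most one, and none of it lies above $\ell_k$. Given $v$ and $\mathbf z$, the node $\pi_{\ell_1-1}$ is uniform among $b$ children whose ranges are orthogonal. The mass below $\ell_1$ is therefore

$$\tfrac12\,\mathbb E\,\|P_{\pi_{\ell_1-1}}F(\mathbf z)\|^2\le1/b.$$

By Lemma 1, some interlacing pair $\boldsymbol\ell,\boldsymbol\ell'$ has affinity at most $3/\sqrt b$. On every path, their chains are adjacent or equal. We may thus couple their inputs $\mathbf z,\mathbf z'$ to differ in at most one coordinate. Expanding along the increments $P_{\pi_h}-P_{\pi_{h-1}}$ and applying Cauchy–Schwarz gives

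$$\rho-\delta\ \le\ \mathbb E\langle F(\mathbf z),F(\mathbf z')\rangle\ \le\ 2\,\mathrm{aff}(\nu_{\boldsymbol\ell},\nu_{\boldsymbol\ell'})\ \le\ 6/\sqrt b\ \le\ \gamma/2.$$

Hence $\delta\ge1-\gamma$. ∎

## A.3 Proof of Corollary 1

Take one vertex for each distinct leading block of the matrices $\boldsymbol\Sigma\mathbf K\boldsymbol\Sigma$ in Appendix A.2. These vertices form a rooted tree under extension. If a block of size $t$ extends or equals a block of size $s$, specify the entry between them to be entry $(s,t)$ of the larger block. Leave all other entries unspecified.

The pattern is the ancestor–descendant graph of a rooted tree, which is chordal. Each clique lies on one branch, so each fully specified principal block is $\epsilon$-admissible.

A PSD matrix within $\delta$ of the specified entries restricts, on the branches, to a consistent repair of the matrices $\boldsymbol\Sigma\mathbf K\boldsymbol\Sigma$ with error at most $\delta$. Appendix A.2 used the repair only on these matrices. Thus $\delta\ge1-\gamma$. ∎

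## A.4 Proof of Theorem 2

We return to the parameters in Eq. (1) and put $\zeta=m^{-12}$. We first show that the error is $O(1/k_0)$ whenever

$$8\epsilon R_*^2\le\zeta.\tag{8}$$

Let $\mathbf u_1,\dots,\mathbf u_n$ be vectors with the Gram matrix $\mathbf B$ of Definition 1, and write $\mathbf U\mathbf a=\sum_ia_i\mathbf u_i$. Every frame is entrywise within $2\epsilon$ of the corresponding block of $\mathbf B$. So, for vectors supported on $\mathbb N_\tau$ with $\ell_1$ norms at most $2R_*$,

$$\big|\mathbf a^\intercal\mathbf B_\tau\mathbf a'-\langle\mathbf U\mathbf a,\mathbf U\mathbf a'\rangle\big|\le\zeta.\tag{9}$$

Likewise, for $R\le R_*$, the objective in Eq. (2) is within $6\epsilon R_*^2\le\zeta$ of

$$\Phi_t(\mathbf a)=\|\mathbf u_t\|^2-\|\mathbf u_t-\mathbf U\mathbf a\|^2.$$

A maximiser $\mathbf a$ in Eq. (2) represents the projection of a vector of norm at most one onto a convex set containing zero. Hence $\mathbf a^\intercal\mathbf B_t\mathbf a\le1$ and $\|\mathbf U\mathbf a\|^2\le2$.

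Fix inputs $s,t$, possibly equal. Throughout, $x$ and $x'$ range over $\{s,t\}$. For a given ladder, abbreviate $\mathcal E^x_j(\tau)=\mathcal E_x(\tau,R_j)$ and $T^x_j(y)=T_x(y,R_j)$. Call the ladder **good** if

$$\mathcal E^x_{k+1}\big(T^{x'}_0(y)\big)-\mathcal E^x_{j+1}\big(T^{x'}_j(y)\big)\le\zeta\tag{10}$$

for all $x,x'$, all $y\ge0$ and all $0\le j\le k$.

**Lemma 2:** *The ladder is good with probability $1-O(m^{-3})$.*

Proof: This is an energy-increment argument. It suffices to consider $0\le y\le m$. Fix $x,x',y$, and for integers $0\le\alpha<\alpha'$ put

$$g([\alpha,\alpha'])=\mathcal E_x\big(T_{x'}(y,2^\alpha),2^{\alpha'}\big)\in[0,1].$$

The function $g$ is non-decreasing under inclusion of intervals. Let $g_\beta$ be its average over the consecutive intervals of length $(k+1)^\beta$ that make up $[0,(k+1)^Q]$.

The left side of Eq. (10) is the difference between the values of $g$ on an interval of length $(k+1)^{\beta+1}$ and on one of its $k+1$ parts. It is thus non-negative, and its sum over $j$ has expectation

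$$\frac{k+1}Q\sum_{\beta=0}^{Q-1}(g_{\beta+1}-g_\beta)\le\frac{k+1}Q.$$

Markov's inequality and a union bound give failure probability at most $4(m+1)(k+1)/(Q\zeta)=O(m^{-3})$. ∎

For the next two lemmas, fix a good ladder. Let $\mu^x$ be the measure on $\mathbb N_n$ with distribution function $\mathcal E^x_{k+1}$. Its mass is at most one. For $y,y'\in\mathbb N_m$, define

$$I^x_y=\big(T^x_0(y-1),\,T^x_0(y)\big],\qquad C_{yy'}=I^s_y\cap I^t_{y'},\qquad\omega_{yy'}=\sqrt{\mu^s(C_{yy'})\,\mu^t(C_{yy'})}.$$

The *cells* $C_{yy'}$ are disjoint intervals, so $\sum_{y,y'}\omega_{yy'}\le1$.

**Lemma 3:** $|\langle\mathbf U\mathbf c_{s,y},\mathbf U\mathbf c_{t,y'}\rangle|\le\omega_{yy'}+O(\zeta^{1/4})$.

Proof: Call $\mathbf a$ *nearly optimal* for $(x,\tau)$ if it is feasible in the problem defining $\mathcal E^x_{k+1}(\tau)$ and its objective is within $\zeta$ of the maximum. In that case,

$$\Phi_x(\mathbf c)\le\Phi_x(\mathbf a)+3\zeta\quad\text{whenever }\operatorname{supp}\mathbf c\subseteq\mathbb N_\tau\text{ and }\|\mathbf c\|_1\le R_{k+1}.\tag{11}$$

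For $\tau\le x$, this follows by comparing $\Phi_x$ with the objective. For $\tau>x$, first use $\Phi_x(\mathbf c)\le\Phi_x(\mathbf 1_x)$. Applying Eq. (11) to the midpoint of two nearly optimal vectors $\mathbf a,\mathbf a'$ gives

$$\|\mathbf U\mathbf a-\mathbf U\mathbf a'\|^2\le12\zeta.\tag{12}$$

Let $\Theta$ consist of all the times $T^s_0(y)$ and $T^t_0(y)$. For $\tau\in\Theta$, put $\mathbf p^x(\tau)=\mathbf U\mathbf a_x(\tau,R_1)$. By Eq. (10) with $j=0$, the vector $\mathbf a_x(\tau,R_1)$ is nearly optimal for $(x,\tau)$. For $\tau'\le\tau$ in $\Theta$, apply Eq. (11) to

$$\mathbf c=\mathbf a_x(\tau,R_1)\pm\sqrt\zeta\,\mathbf a_{x'}(\tau',R_1),$$

whose $\ell_1$ norm is at most $2R_1\le R_{k+1}$. Expanding the square gives

$$\big|\langle\mathbf u_x-\mathbf p^x(\tau),\ \mathbf p^{x'}(\tau')\rangle\big|\le3\sqrt\zeta.\tag{13}$$

For an interval $I=(\tau_1,\tau_2]$ with endpoints in $\Theta$, write $\mathbf p^x(I)=\mathbf p^x(\tau_2)-\mathbf p^x(\tau_1)$, with $\mathbf p^x(\emptyset)=\mathbf 0$. By Eq. (13), increments of $\mathbf p^x$ and $\mathbf p^{x'}$ over disjoint intervals have inner product $O(\sqrt\zeta)$. Splitting each of $I^s_y$ and $I^t_{y'}$ into at most three intervals, we obtain

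$$\langle\mathbf p^s(I^s_y),\mathbf p^t(I^t_{y'})\rangle=\langle\mathbf p^s(C_{yy'}),\mathbf p^t(C_{yy'})\rangle+O(\sqrt\zeta).$$

Eq. (13) with $x'=x$ and $\tau'=\tau$ also gives

$$\|\mathbf p^x(\tau)\|^2=\Phi_x(\mathbf a_x(\tau,R_1))+O(\sqrt\zeta)=\mathcal E^x_{k+1}(\tau)+O(\sqrt\zeta).$$

Together with the near-orthogonality of increments, this yields $\|\mathbf p^x(I)\|^2=\mu^x(I)+O(\sqrt\zeta)$.

Finally, by Eq. (10) with $j=k$, the vector $\mathbf a_x(T^x_k(y),R_{k+1})$ is nearly optimal for $(x,T^x_0(y))$. Eqs. (4) and (12) therefore give $\|\mathbf U\mathbf c_{x,y}-\mathbf p^x(I^x_y)\|=O(\sqrt\zeta)$. The lemma follows by Cauchy–Schwarz. ∎

**Lemma 4:** *The sum of $\omega_{yy'}$ over pairs for which $\mathbf q_{s,y}$ and $\mathbf q_{t,y'}$ do not interlace is at most $2\sqrt3/k$.*

Proof: Fix $0\le j<k$. Call a non-empty cell $C_{yy'}$ *violating* if

$$T^t_j(y'+d_j)<T^s_{j+1}(y+d_{j+1}).$$

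For such a cell, Eqs. (10) and (3) give

$$\mathcal E^s_{k+1}\big(T^t_0(y'+d_j)\big)\le\mathcal E^s_{j+1}\big(T^t_j(y'+d_j)\big)+\zeta\le\frac{y+d_{j+1}}m+\zeta.$$

Since the cell is non-empty, $T^s_0(y-1)<s$. By Eq. (3) and monotonicity in the radius, $\mathcal E^s_{k+1}(T^s_0(y-1))\ge(y-1)/m$. Subtracting,

$$\mu^s\Big(\big(T^s_0(y-1),\ T^t_0(y'+d_j)\big]\Big)\le\frac{d_{j+1}+1}m+\zeta\le\frac{3d_{j+1}}m.\tag{14}$$

Divide the indices $y'$ into $m/d_j$ blocks of $d_j$ consecutive values. In each block, take the leftmost violating cell, if there is one. Its interval in Eq. (14) contains every violating cell of that block. The violating cells thus have total $\mu^s$-mass at most $3d_{j+1}/d_j=3/k^4$. By Cauchy–Schwarz, their weights $\omega_{yy'}$ sum to at most $\sqrt3/k^2$.

Empty cells have weight zero. For a non-empty cell, every failure of interlacing is a violation of this kind for some $j$, possibly with $s$ and $t$ exchanged. Summing over these $2k$ cases proves the lemma. ∎

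**Completion of the proof** For any ladder, let $V$ be the sum over $\tau$ in Eq. (6), and let $A_{yy'}=\mathrm{aff}(\nu_{s,y},\nu_{t,y'})\in[0,1]$. By Eq. (9), and because the pieces of input $x$ sum to $\mathbf 1_x$,

$$\langle\mathbf u_s,\mathbf u_t\rangle-V=\sum_{y,y'}(1-A_{yy'})\,\langle\mathbf U\mathbf c_{s,y},\mathbf U\mathbf c_{t,y'}\rangle+O(m^2\zeta).$$

This is always $O(m^2)$, since $\|\mathbf U\mathbf c_{x,y}\|\le2\sqrt2$.

For interlacing tuples, Proposition 1(i) gives $1-A_{yy'}\le8/k_0$. On a good ladder, Lemmas 3 and 4 therefore give

$$|\langle\mathbf u_s,\mathbf u_t\rangle-V|\le\frac8{k_0}+\frac{2\sqrt3}k+O(m^2\zeta^{1/4})=O(1/k_0).$$

Averaging over ladders and using Lemma 2,

$$|\widehat K_{st}-K_{st}|\le\epsilon+O(1/k_0)+O(m^2\cdot m^{-3})=O(1/k_0).$$

This is at most $\delta$ for a suitable $k_0=O(1/\delta)$.

It remains to verify Eq. (8), which reads

$$\log(1/\epsilon)\ge2(k+1)^Q+12\log m+3.$$

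The right side is at most $2^{Q^2}$, and $Q^2=k^{136k}\le2^{136k^2}$. It is thus enough that

$$\log^{(4)}(1/\epsilon)\ge2\log k+8=4\log^*n+2\log k_0+8.$$

This follows from the hypothesis of the theorem when $C$ is large enough. ∎
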